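# THE OPTIMAL COMPLEXITY OF BALL-RELAXED ALGORITHMS FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding $x$ with $A_jx\in Q_j$, $j=1,\dots,m$, where the $A_j$ are bounded linear operators between Hilbert spaces and $Q_j=\{q_j\le0\}$ for $\gamma$-strongly convex, possibly nonsmooth functions $q_j$. In one round, a method evaluates all the $q_j$ and one subgradient of each simultaneously. Given bounds on the operator norms and on the norm of a solution, and a bound $G$ for the subgradients on the corresponding balls, we prove that for small $\varepsilon$ the deterministic, dimension-free complexity of reaching violation $\varepsilon$ is $\Theta\big((1+\ln m)G^2/(\gamma\varepsilon)\big)$ rounds. No Slater condition or error bound is assumed. The upper bound is attained by a ball-relaxed algorithm. The lower bound shows that the factor $\ln m$, which is absent when the sets share one operator, is unavoidable. We also present a self-adaptive variant that converges strongly to the nearest solution with violation $O(\ln n/n)$.

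**Keywords.** Ball-relaxation; CQ algorithm; Lower bound; Oracle complexity; Self-adaptive step-size; Split feasibility problem with multiple output sets.

## 1. Introduction

Given closed convex sets $C$ and $Q$ in two real Hilbert spaces and a bounded linear operator $A$ between these spaces, the split feasibility problem of Censor and Elfving [7] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [5] solves it by the iteration

$$x_{n+1}=P_C(x_n-\tau A^*(I-P_Q)Ax_n).$$

When $C=\{c\le0\}$ and $Q=\{q\le 0\}$ for convex functions $c$ and $q$, the projections are usually unavailable. Yang [20] replaced the sets by half-spaces built from one function value and one subgradient. For $\gamma$-strongly convex $q$, Yu et al. [21] used the same data to build the ball

$$Q_n^b=\Big\{y:\ q(Ax_n)+\langle g_n,y-Ax_n\rangle+\frac\gamma2\|y-Ax_n\|^2\le0\Big\},\qquad g_n\in\partial q(Ax_n).$$

With $C_n^b$ defined likewise, their algorithm is

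$$x_{n+1}=P_{C_n^b}(x_n-\tau_nA^*(I-P_{Q_n^b})Ax_n).\tag{1.1}$$

Step-sizes that avoid the operator norm were proposed by López et al. [13].

Censor et al. [8] allowed several sets on each side of one operator, and Reich et al. [18] gave each output set its own operator. This leads to the split feasibility problem with multiple output sets: find $x\in H$ such that

$$A_jx\in Q_j:=\{y\in H_j:\ q_j(y)\le0\},\qquad j=1,\dots,m.\tag{1.2}$$

Here $H$ and $H_j$ are real Hilbert spaces, $A_j:H\to H_j$ is bounded and linear, and $q_j:H_j\to\mathbb R$ is $\gamma_j$-strongly convex and bounded on bounded sets. Input sets correspond to $A_j=I$. We denote the solution set by $\Omega$, and call $x$ an *$\varepsilon$-solution* if $\max_jq_j(A_jx)\le\varepsilon$.

Zhang and Qin [22] proposed two self-adaptive inertial Halpern-type ball-relaxed algorithms for (1.2). Their theorems give strong convergence without a rate. In their experiments, balls and half-spaces lead to the same number of iterations in eight of nine runs. This raises two questions. Can ball relaxation reduce the order of the number of iterations? What is the cost of having many output operators?

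The classical theory [15] does not settle these questions. Suppose that $\|A_j\|\le L$, a solution has norm at most $D$, and the subgradients are bounded by $G$. The subgradient method finds an $\varepsilon$-solution in $O((GLD/\varepsilon)^2)$ steps, and this is optimal for merely convex $q_j$. A single strongly convex function needs $\Theta(G^2/(\gamma\varepsilon))$ steps. However, $q_j\circ A_j$ is not strongly convex unless $A_j$ is bounded below.

The closest results that we know concern stochastic ADMM. There, one strongly convex block of a linearly constrained problem is accessed by subgradients, and the rates are $O(\ln n/n)$ (Ouyang et al. [16]) and $O(1/n)$ (Azadi and Sra [1]). These results treat a fixed objective rather than the largest of many violations. Zoll and Grimmer [23] treat maxima of functions, but their faster rates need uniform convexity in $x$ itself. Liu and Grimmer [12] treat strongly convex sets in one space through gauges centered at known interior points. Carmon et al. [6] count individual evaluations for maxima of merely convex functions. Rates for CQ and Halpern iterations are also known under regularity or error bound assumptions [2, 19]. To our knowledge, no bound of order $1/\varepsilon$ was known for (1.2) in general.

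To state our answer, let $G\ge2\gamma LD$, where all constants are positive. Let $\mathcal P(m,\gamma,G,L,D)$ be the class of problems (1.2), in spaces of arbitrary dimension, such that

- (P1) $\|A_j\|\le L$ and $q_j$ is $\gamma$-strongly convex for all $j$;
- (P2) $\|g\|\le G$ whenever $g\in\partial q_j(y)$ and $\|y\|\le LD$;
- (P3) $\Omega$ contains a point of norm at most $D$.

In a *round*, a method chooses $y_1\in H_1,\dots,y_m\in H_m$ and then receives, for every $j$, the value $q_j(y_j)$ and a subgradient selected by the oracle. This is the information used in one iteration of the algorithms in [20, 21, 22]. The operators are known, and other computations are not counted. Let $N(\varepsilon)$ be the least number of rounds in which some deterministic method finds an $\varepsilon$-solution for every problem in the class and every such oracle.

**Theorem 1.1.** *If $0<800\,\varepsilon\,(1+\ln m)^4\le\gamma L^2D^2$, then for the class $\mathcal P(m,\gamma,G,L,D)$,*

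$$\frac1{23000}\cdot\frac{(1+\ln m)\,G^2}{\gamma\varepsilon}\ \le\ N(\varepsilon)\ \le\ 20\cdot\frac{(1+\ln m)\,G^2}{\gamma\varepsilon}.$$

The upper bound is attained by a ball-relaxed algorithm that applies each $A_j$ and $A_j^*$ at most once per round. Thus balls reduce the order from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, although iteration (1.1) with bounded step-sizes does not realize this gain (Example 4.1).

Sets that share an operator can be merged by taking the maximum of their functions. For the problem of Censor et al. [8], the upper bound therefore holds with $m=2$, however many sets there are. The factor $\ln m$ is the price of distinct operators.

Our algorithms use the ball to update a *weight*. The projection onto the relaxed half-space contracts the squared distance to every point of the relaxed ball by a computable factor. The weight of that set in a Fejér-type energy can therefore be increased at no cost, and its total violation is controlled by the logarithm of the growth of its weight.

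Several ingredients are known. They are Polyak's step [17], the extragradient inequality [14], $p$-norm potentials with $p$ of order $\ln m$ [11], and the combination of quadratic minorants [4, 9]. Increasing the weights of violated constraints resembles the reweighting scheme of Ene and Vladu [10], and null steps come from bundle methods. Our lower bound links about $\ln m$ resisting oracles of Nemirovski–Yudin type [15] without loss of accuracy from one to the next.

Section 2 contains the lemmas. In Section 3, we give a self-adaptive strongly convergent algorithm and then the optimal algorithm. Section 4 is devoted to the lower bounds.

## 2. Preliminaries

A convex function that is bounded on bounded sets is continuous, weakly lower semi-continuous and subdifferentiable, and its subdifferential is bounded on bounded sets [3]. We write $P_X$ for the metric projection onto a nonempty closed convex set $X$.

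Let $\mathbf H=H_1\oplus\dots\oplus H_m$ be the Hilbert sum. From now on, $Ax=(A_1x,\dots,A_mx)$, and $L>0$ is an upper bound for all $\|A_j\|$. For $s,s'\in\mathbf H$, put

$$p=2+2\ln m,\qquad \|s\|_p=\Big(\sum_j\|s_j\|^p\Big)^{1/p},\qquad\Psi(s)=\frac12\|s\|_p^2,\qquad\Lambda=e(p-1)L^2,$$

$$\Delta(s,s')=\Psi(s)-\Psi(s')-\langle\nabla\Psi(s'),s-s'\rangle .$$

The function $\Psi$ is convex and continuously differentiable, so $\Delta\ge0$. Moreover, $\|s_j\|\le\|s\|_p$.

**Lemma 2.1.** *Let $q$ be $\gamma$-strongly convex with $\{q\le0\}\ne\emptyset$. Let $g\in\partial q(y)$, and put*

$$\ell(\zeta)=q(y)+\langle g,\zeta-y\rangle+\frac\gamma2\|\zeta-y\|^2.\tag{2.1}$$

*Then $\ell\le q$. If $q(y)>0$, then $\|g\|^2\ge2\gamma q(y)$. In this case, for $w>0$, define*

$$v=y-\frac{q(y)}{\|g\|^2}g,\qquad w^+=\frac{w}{1-\gamma q(y)/\|g\|^2},\qquad\lambda=\frac{w^+-w}{\gamma}.\tag{2.2}$$

*Then, for every $\zeta$,*

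$$w\|\zeta-y\|^2+2\lambda\ell(\zeta)=w^+\|\zeta-v\|^2+\lambda q(y),\qquad q(y)=\frac{\|g\|^2}{\gamma}\cdot\frac{w^+-w}{w^+}.\tag{2.3}$$

*Proof.* Strong convexity gives $\ell\le q$. Hence $0\ge\min\ell=q(y)-\|g\|^2/(2\gamma)$. The second identity in (2.3) restates the definition of $w^+$, and says that $\lambda/w^+=q(y)/\|g\|^2$. The left side of the first identity equals $w^+\|\zeta-y\|^2+2\lambda\langle g,\zeta-y\rangle+2\lambda q(y)$. Completing the square gives the right side. □

**Lemma 2.2.** *Let $\kappa>0$ and $0<w_1\le\dots\le w_{n+1}$. Suppose that*

$$0\le a_k\le\kappa\,\frac{w_{k+1}-w_k}{w_{k+1}}\quad(1\le k\le n),\qquad\sum_{k=1}^n(w_{k+1}-w_k)a_k\le B.$$

*Then $\sum_{k=1}^na_k\le\kappa\big(1+\ln(1+nB/(\kappa w_1))\big)$.*

*Proof.* Let $W=w_1+nB/\kappa$. Since $a_k\le\kappa\ln(w_{k+1}/w_k)$, the indices with $w_{k+1}\le W$ contribute at most $\kappa\ln(W/w_1)$. For the other indices, $a_k^2\le\kappa(w_{k+1}-w_k)a_k/W$. Their squares sum to at most $\kappa B/W\le\kappa^2/n$, so they contribute at most $\kappa$ by the Cauchy–Schwarz inequality. □

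The next three lemmas are standard. We include their short proofs.

**Lemma 2.3.** *For all $s,s'\in\mathbf H$, $\ \|A^*(\nabla\Psi(s)-\nabla\Psi(s'))\|^2\le2\Lambda\,\Delta(s,s')$.*

*Proof.* Fix $r\in\mathbf H\setminus\{0\}$, and let $f(t)=\|s+tr\|_p^p$. Hölder's inequality gives

$$f''(t)\le p(p-1)\sum_j\|s_j+tr_j\|^{p-2}\|r_j\|^2\le p(p-1)f(t)^{1-2/p}\|r\|_p^2.$$

Since $2/p\le1$, we get $(\frac12f^{2/p})''\le(p-1)\|r\|_p^2$ wherever $f>0$, which excludes at most one $t$. Consequently,

$$\Psi(s+r)\le\Psi(s)+\langle\nabla\Psi(s),r\rangle+\frac{p-1}2\|r\|_p^2.$$

Take $\xi=A^*(\nabla\Psi(s)-\nabla\Psi(s'))$ and $r=-A\xi/\Lambda$. As $\|A\xi\|_p^2\le m^{2/p}L^2\|\xi\|^2\le eL^2\|\xi\|^2$, we obtain

$$0\le\Delta(s+r,s')\le\Delta(s,s')-\frac{\|\xi\|^2}{\Lambda}+\frac{\|\xi\|^2}{2\Lambda}.\qquad\square$$

**Lemma 2.4.** [14] *Let $X\subset H$ be closed and convex, $z\in X$, $\omega=P_X(x-\xi)$ and $x'=P_X(x-\xi')$. Then*

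$$2\langle\xi',\omega-z\rangle\le\|x-z\|^2-\|x'-z\|^2-\|x-\omega\|^2+\|\xi'-\xi\|^2.$$

*Proof.* The variational inequalities of the two projections give

$$2\langle\xi',x'-z\rangle\le\|x-z\|^2-\|x'-z\|^2-\|x-x'\|^2,$$

$$2\langle\xi,\omega-x'\rangle\le\|x-x'\|^2-\|\omega-x'\|^2-\|x-\omega\|^2.$$

Add these to $2\langle\xi'-\xi,\omega-x'\rangle\le\|\xi'-\xi\|^2+\|\omega-x'\|^2$. □

**Lemma 2.5.** *Let $b_1,\dots,b_r\in\{\pm1\}^d$, and let $o$ be uniformly distributed on $\{\pm1\}^d$. Then $\mathbb E\max_j\langle b_j,o\rangle^2\le4d\ln(\sqrt2\,r)$.*

*Proof.* Let $Z$ be an independent standard Gaussian variable. Since $\cosh t\le e^{t^2/2}$,

$$\mathbb E\exp\frac{\langle b_j,o\rangle^2}{4d}=\mathbb E\exp\frac{Z\langle b_j,o\rangle}{\sqrt{2d}}\le\mathbb E\,e^{Z^2/4}=\sqrt2.$$

Sum over $j$ and apply Jensen's inequality. □

## 3. Algorithms and Their Convergence

The only constants of the problem that our first algorithm needs are the moduli $\gamma_j$, which define the balls. For each set, it keeps a point $v_j$ and a weight $w_j$. A vector $s$ accumulates the differences between the images of the iterates and the query points.

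**Algorithm 3.1.**

*Step 0.* Take $u\in H$ and $\tau_0>0$. Set $n=1$, $\tau=\tau_0$, $x_1=u$, $s_1=0$, $v_{j,1}=A_ju$ and $w_{j,1}=\tau_0/m$.

*Step 1.* Compute $\omega_n=x_n-\frac\tau nA^*\nabla\Psi(s_n)$.

*Step 2.* Compute

$$y_n=\operatorname*{argmin}_{y\in\mathbf H}\Big\{\frac12\sum_jw_{j,n}\|y_j-v_{j,n}\|^2+\tau\Psi\big(s_n+n(A\omega_n-y)\big)\Big\},$$

$$\hat s_n=s_n+n(A\omega_n-y_n),\qquad\hat x_n=x_n-\frac\tau nA^*\nabla\Psi(\hat s_n).$$

*Step 3.* If $n^2\|\hat x_n-\omega_n\|^2\le2\tau\Delta(s_n,\hat s_n)$, accept these values and put $\tau_n=\tau$. Otherwise, replace $\tau$ by $\tau/4$ and $s_n$ by $0$, and return to Step 1.

*Step 4.* For every $j$, evaluate $q_j(y_{j,n})$ and $g_{j,n}\in\partial q_j(y_{j,n})$. If $q_j(y_{j,n})\le0$, put $v_{j,n+1}=y_{j,n}$ and $w_{j,n+1}=w_{j,n}$. Otherwise, put

$$v_{j,n+1}=y_{j,n}-\frac{q_j(y_{j,n})}{\|g_{j,n}\|^2}g_{j,n},\qquad w_{j,n+1}=\frac{w_{j,n}}{1-\gamma_jq_j(y_{j,n})/\|g_{j,n}\|^2}.$$

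*Step 5.* With $\alpha_n=(2n+1)/(n+1)^2$, put

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\hat x_n,\qquad s_{n+1}=\hat s_n,\qquad\bar\omega_n=\frac2{n(n+1)}\sum_{k=1}^nk\,\omega_k.$$

Increase $n$ by one and return to Step 1.

In the analysis, all variables denote their accepted values. We assume that $\Omega\ne\emptyset$ and write

$$z=P_\Omega u,\qquad D_u=\|u-z\|,\qquad E=(1+\tau_0L^2)D_u^2,\qquad\tau_*=\min\Big\{\tau_0,\frac1{4\Lambda}\Big\},$$

and $a_{j,n}=\max\{q_j(y_{j,n}),0\}$.

**Proposition 3.2.** *Step 3 rejects at most $\log_4(\tau_0/\tau_*)$ times in total, and $\tau_n\ge\tau_*$. Moreover, for all $n\ge1$,*

$$\begin{aligned}
&n^2\|\hat x_n-z\|^2+\tau_n\|\hat s_n\|_p^2+\sum_{k=1}^n\Big(k^2\|x_k-\omega_k\|^2+2k\|x_k-u\|^2+\sum_j\frac{w_{j,k+1}-w_{j,k}}{\gamma_j}a_{j,k}\Big)\\
&\qquad\le E+(n^2-1)D_u^2\le n^2E.
\end{aligned}\tag{3.1}$$

*Proof.* By Lemma 2.3, the test is passed whenever $\tau\le1/\Lambda$. This proves the first assertions. Define

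$$\mathcal E_n=n^2\|x_n-z\|^2+\sum_jw_{j,n}\|v_{j,n}-A_jz\|^2+2\tau_n\Psi(s_n),$$

$$\hat{\mathcal E}_n=n^2\|\hat x_n-z\|^2+\sum_jw_{j,n+1}\|v_{j,n+1}-A_jz\|^2+2\tau_n\Psi(\hat s_n).$$

Let $\pi=\tau_n\nabla\Psi(\hat s_n)$. Lemma 2.4 with $X=H$ and the test in Step 3 give

$$n^2\|\hat x_n-z\|^2+n^2\|x_n-\omega_n\|^2\le n^2\|x_n-z\|^2-2n\langle\pi,A\omega_n-Az\rangle+2\tau_n\Delta(s_n,\hat s_n).$$

The optimality condition in Step 2 is $w_{j,n}(y_{j,n}-v_{j,n})=n\pi_j$. Hence

$$\sum_jw_{j,n}\|y_{j,n}-A_jz\|^2\le\sum_jw_{j,n}\|v_{j,n}-A_jz\|^2+2n\langle\pi,y_n-Az\rangle.$$

By the definition of $\Delta$,

$$2\tau_n\Psi(\hat s_n)=2\tau_n\Psi(s_n)+2n\langle\pi,A\omega_n-y_n\rangle-2\tau_n\Delta(s_n,\hat s_n).$$

Finally, (2.3) at $\zeta=A_jz$, where $\ell(\zeta)\le0$, yields

$$w_{j,n+1}\|v_{j,n+1}-A_jz\|^2+\frac{w_{j,n+1}-w_{j,n}}{\gamma_j}a_{j,n}\le w_{j,n}\|y_{j,n}-A_jz\|^2.$$

This also holds when $a_{j,n}=0$. When we add these relations, the inner products cancel, and we obtain

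$$\hat{\mathcal E}_n+n^2\|x_n-\omega_n\|^2+\sum_j\frac{w_{j,n+1}-w_{j,n}}{\gamma_j}a_{j,n}\le\mathcal E_n.\tag{3.2}$$

Since $1-\alpha_n=n^2/(n+1)^2$ and $x_{n+1}-u=(1-\alpha_n)(\hat x_n-u)$, expanding the square of the convex combination in Step 5 gives

$$(n+1)^2\|x_{n+1}-z\|^2=(2n+1)D_u^2+n^2\|\hat x_n-z\|^2-\frac{(2n+1)(n+1)^2}{n^2}\|x_{n+1}-u\|^2.$$

Also $\tau_{n+1}\Psi(s_{n+1})\le\tau_n\Psi(\hat s_n)$, whether or not a rejection occurs. Therefore

$$\mathcal E_{n+1}+2(n+1)\|x_{n+1}-u\|^2\le\hat{\mathcal E}_n+(2n+1)D_u^2.\tag{3.3}$$

As $\mathcal E_1\le E$ and $x_1=u$, summing (3.2) and (3.3) proves (3.1). □

**Theorem 3.3.** *Assume that $\Omega\ne\emptyset$. Let $R=3\sqrt{E/\tau_*}$, and let $G_j\ge\gamma_jR$ be a positive bound for the subgradients of $q_j$ on the closed ball with center $A_jz$ and radius $R$. Then the sequence $\{\bar\omega_n\}$ generated by Algorithm 3.1 converges strongly to $P_\Omega u$, and*

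$$q_j(A_j\bar\omega_n)\le\frac{G_j^2}{\gamma_j}\cdot\frac{4+2\ln m+6\ln n}{n+1},\qquad j=1,\dots,m,\quad n\ge1.\tag{3.4}$$

*Proof.* By (3.1) and Step 5, we have $\|x_n-z\|\le\sqrt E$ and $\|x_n-\omega_n\|\le\sqrt E$. Thus $\|A_j(\omega_n-z)\|\le2L\sqrt E\le R/3$. Inequality (3.1) also gives

$$\|\hat s_n\|_p\le n\sqrt{E/\tau_n}\le nR/3.\tag{3.5}$$

Since $s_n$ is $0$ or $\hat s_{n-1}$, and $A\omega_n-y_n=(\hat s_n-s_n)/n$, it follows that $\|y_{j,n}-A_jz\|\le R$.

Put $\kappa=G_j^2/\gamma_j$. By (2.3) and (3.1), Lemma 2.2 applies with $B=\gamma_jn^2E$. Here

$$\frac{nB}{\kappa w_{j,1}}=\frac{mn^3\gamma_j^2E}{G_j^2\tau_0}\le\frac{mn^3E}{R^2\tau_0}\le\frac{mn^3}9.$$

Let $\bar y_n=\frac2{n(n+1)}\sum_{k\le n}ky_k$. Convexity gives

$$q_j(\bar y_{j,n})\le\frac2{n+1}\sum_{k=1}^na_{j,k}\le\frac{2\kappa}{n+1}\Big(1+\ln\frac{10mn^3}9\Big).\tag{3.6}$$

Split $\{1,\dots,n\}$ into maximal intervals on which $\tau_k$ is constant. On each interval, the sum of $k(A\omega_k-y_k)$ equals $\hat s_k$ at its last index. The step-sizes of successive intervals decrease by a factor of at least $4$. Hence (3.5) and a geometric sum give

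$$\Big\|\sum_{k=1}^nk(A\omega_k-y_k)\Big\|_p\le\frac{2nR}3.$$

Using a subgradient at $A_j\bar\omega_n$, we deduce that

$$q_j(A_j\bar\omega_n)-q_j(\bar y_{j,n})\le\frac{4G_jR}{3(n+1)}\le\frac{4\kappa}{3(n+1)}.$$

Together with (3.6), this proves (3.4).

By (3.1) and the Cauchy–Schwarz inequality,

$$\|\bar\omega_n-u\|\le\frac2{n(n+1)}\sum_{k=1}^nk\big(\|x_k-u\|+\|x_k-\omega_k\|\big)\le\sqrt{\frac{E+(n^2-1)D_u^2}{n(n+1)}}+\frac{2\sqrt{nE}}{n+1}.$$

Thus $\limsup_n\|\bar\omega_n-u\|\le D_u$. Every weak cluster point of $\{\bar\omega_n\}$ lies in $\Omega$ by (3.4), and is within distance $D_u$ of $u$. It therefore equals $z$. Hence $\bar\omega_n-u$ converges weakly to $z-u$, and the bound on the norms makes the convergence strong. □

**Remark 3.4.** If $n\ge2$ and iteration $n$ has no rejection, then

$$\omega_n=x_n+\frac{n-1}n(\hat x_{n-1}-x_{n-1}).$$

So Step 1 is an inertial step whose parameter tends to $1$, and the iteration applies $A$ and $A^*$ once each.

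Step 2 is a problem in only $m$ real variables. Let $r=s_n+n(A\omega_n-v_n)$. Then $\hat s_{j,n}$ is the nonnegative multiple of $r_j$ of length $t_j$, where $t\in\mathbb R_+^m$ minimizes

$$\sum_jw_{j,n}(\|r_j\|-t_j)^2+\tau n^2\|t\|_p^2.$$

The term $\ln n$ in (3.4) comes from the growth of small weights. Our second algorithm removes it when the parameters of the class are known. It discards a limited number of rounds in which a set of small weight is violated, and uses them to increase that weight. It also shortens long steps, so that discarding a round costs little.

**Algorithm 3.5.**

*Step 0.* Given a problem in $\mathcal P(m,\gamma,G,L,D)$ and an integer $N\ge1$, put

$$X=\{x\in H:\|x\|\le D\},\qquad Y=\{y\in\mathbf H:\|y_j\|\le LD\text{ for all }j\},$$

$$\tau=\frac1\Lambda,\qquad T=\Big\lfloor\frac N{8m}\Big\rfloor,\qquad\eta=\frac{8D^2}N,\qquad\beta=\frac{\gamma^2D^2}{G^2mN}.$$

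Set $x=0$, $s=0$, $k_j=0$, $w_j=\beta$ and $M(\zeta)=\frac\beta2\sum_j\|\zeta_j\|^2$. Perform Steps 1–4 exactly $N$ times.

*Step 1.* Compute $\omega=P_X(x-\tau A^*\nabla\Psi(s))$.

*Step 2.* For $h\in[0,1]$, let

$$y(h)=\operatorname*{argmin}_{\zeta\in Y}\big\{M(\zeta)+\tau\Psi(s+h(A\omega-\zeta))\big\},\qquad\varphi(h)=M(y(h))-\min_YM.$$

If $\varphi(1)\le\eta$, take $h=1$. Otherwise, take $h\in(0,1)$ with $\varphi(h)=\eta$. Put $y=y(h)$, $\hat s=s+h(A\omega-y)$ and $\pi=\tau\nabla\Psi(\hat s)$.

*Step 3.* For every $j$, evaluate $q_j(y_j)$ and $g_j\in\partial q_j(y_j)$, and let $\ell_j$ be the quadratic (2.1). Put $J=\{j:q_j(y_j)>0\}$.

*Step 4.* If some $j\in J$ has $k_j<T$, the round is *null*. Choose one such $j$, put $\lambda=\beta(2k_j+3)/\gamma$, and update

$$M(\zeta)\leftarrow M(\zeta)+\lambda\ell_j(\zeta_j),\qquad w_j\leftarrow w_j+\gamma\lambda,\qquad k_j\leftarrow k_j+1.$$

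Otherwise, the round is *serious*. For $j\in J$, obtain $w_j^+$ and $\lambda_j$ from $w_j$ by (2.2), and update

$$M(\zeta)\leftarrow M(\zeta)+h\langle\pi,y-\zeta\rangle+\sum_{j\in J}\lambda_j\ell_j(\zeta_j),\qquad w_j\leftarrow w_j^+\quad(j\in J),$$

$$x\leftarrow(1-h)x+hP_X(x-A^*\pi),\qquad s\leftarrow\hat s.$$

*Step 5.* Return $\bar\omega=\sum h\omega/\sum h$, where both sums run over the serious rounds.

At all times, $M(\zeta)$ is the sum of $\frac12\sum_jw_j\|\zeta_j\|^2$ and an affine function. The objective in Step 2 is therefore $\beta$-strongly convex, and it depends continuously on $h$, uniformly on $Y$. Hence $y(h)$ and $\varphi(h)$ are continuous. Since $\varphi(0)=0$, the required $h$ exists. Step 2 needs no evaluation of the $q_j$, and a round needs at most the two products $A\omega$ and $A^*\pi$.

**Proposition 3.6.** *At the end of Algorithm 3.5,*

$$\tau\Psi(s)+\sum_{\rm serious}\Big(\varphi(h)+\frac12\sum_{j\in J}\lambda_jq_j(y_j)\Big)\le3D^2,\qquad\sum_{\rm serious}h\ge\frac N2.\tag{3.7}$$

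*Proof.* Fix $z\in\Omega\cap X$, so that $Az\in Y$. We first show that

$$V=M(Az)+\frac12\|x-z\|^2+\tau\Psi(s)$$

never increases. Adding a positive multiple of $\ell_j$ to $M$ cannot increase $V$, because $\ell_j(A_jz)\le0$. This covers the null rounds.

In a serious round, $M(Az)$ increases by at most $h\langle\pi,y-Az\rangle$. By Lemmas 2.3 and 2.4 and convexity, $\frac12\|x-z\|^2$ increases by at most

$$-h\langle\pi,A\omega-Az\rangle+h\tau\Delta(s,\hat s).$$

The change in $\tau\Psi(s)$ equals $h\langle\pi,A\omega-y\rangle-\tau\Delta(s,\hat s)$. The sum of these three quantities is $(h-1)\tau\Delta(s,\hat s)\le0$. Initially, $V\le\frac12m\beta L^2D^2+\frac12D^2\le D^2$. Hence, at all times,

$$\min_YM+\tau\Psi(s)\le D^2.\tag{3.8}$$

Next we follow $\mu=\min_YM$, which is initially zero. Let $M^+$ denote the updated function.

*Case 1. The round is serious.* The optimality condition in Step 2 shows that $y$ minimizes $M-h\langle\pi,\cdot\rangle$ over $Y$. Thus, for $\zeta\in Y$,

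$$M(\zeta)+h\langle\pi,y-\zeta\rangle\ge M(y)+\frac12\sum_jw_j\|\zeta_j-y_j\|^2.$$

By (2.3), we get $\min_YM^+\ge\mu+\varphi(h)+\frac12\sum_{j\in J}\lambda_jq_j(y_j)$.

*Case 2. The round is null, with chosen index $j$.* Let $c$ minimize $M$ over $Y$. Then $M(\zeta)-\mu\ge\frac{w_j}2\|\zeta_j-c_j\|^2$ on $Y$. In particular, $\frac{w_j}2\|y_j-c_j\|^2\le\varphi(h)\le\eta$. It follows that

$$M(\zeta)\ge\mu-\eta+\frac{w_j}4\|\zeta_j-y_j\|^2,\qquad\zeta\in Y.$$

While $k_j<T$, no serious round changes $w_j$. Hence $w_j=\beta(k_j+1)^2$, and the new weight is $w'=\beta(k_j+2)^2$. Since $q_j(y_j)>0$ and $\|g_j\|\le G$,

$$M^+(\zeta)\ge\mu-\eta+\frac{w'}4\|\zeta_j-y_j\|^2-\lambda G\|\zeta_j-y_j\|\ge\mu-\eta-\frac{\lambda^2G^2}{w'}.$$

As $\lambda^2G^2/w'\le4\beta G^2/\gamma^2\le\eta$, the minimum decreases by at most $2\eta$.

There are at most $mT\le N/8$ null rounds, so they decrease the minimum by at most $2D^2$ in total. With (3.8), this proves the first inequality in (3.7). A serious round with $h<1$ has $\varphi(h)=\eta$, so there are at most $3D^2/\eta=3N/8$ such rounds. At least $N/2$ rounds are therefore serious with $h=1$. □

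**Theorem 3.7.** *For every problem in $\mathcal P(m,\gamma,G,L,D)$ and every $N\ge1$, Algorithm 3.5 uses $N$ rounds and returns $\bar\omega\in X$ with*

$$\max_jq_j(A_j\bar\omega)\le\frac{19(1+\ln m)\,G^2}{\gamma N}.$$

*Proof.* Fix $j$, and put $\kappa=G^2/\gamma$. A serious round can have $q_j(y_j)>0$ only after $k_j$ has reached $T$. At that moment,

$$w_j=\beta(T+1)^2\ge\frac{\beta N^2}{64m^2}.$$

Afterwards, $w_j$ changes only by (2.2). By (2.3) and (3.7), Lemma 2.2 applies to the subsequent serious rounds with $B=6\gamma D^2$. Since

$$\frac{NB}{\kappa\beta(T+1)^2}\le384m^3,$$

we obtain

$$\sum_{\rm serious}\max\{q_j(y_j),0\}\le\kappa\big(1+\ln(385m^3)\big)\le\kappa(7+3\ln m).$$

Let $S=\sum h\ge N/2$ and $\bar y=S^{-1}\sum hy$, with sums over the serious rounds. Then $q_j(\bar y_j)\le2\kappa(7+3\ln m)/N$. Moreover, $A\bar\omega-\bar y=s/S$. By (3.7) and $LD\le G/(2\gamma)$,

$$G\|s_j\|\le GLD\sqrt{6e(1+2\ln m)}\le\tfrac52\kappa(1+\ln m).$$

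Since $\|A_j\bar\omega\|\le LD$, condition (P2) gives

$$q_j(A_j\bar\omega)\le q_j(\bar y_j)+\frac{G\|s_j\|}S\le\frac{\kappa(19+11\ln m)}N.\qquad\square$$

The same order of complexity holds when the problem may be inconsistent.

**Corollary 3.8.** *Assume (P1), (P2) and $G\ge2\gamma LD$. Then $\Phi(x)=\max_jq_j(A_jx)$ can be minimized over $X$ to accuracy $\varepsilon$ in at most $1+177(1+\ln m)G^2/(\gamma\varepsilon)$ rounds.*

*Proof.* Put $\kappa=G^2/\gamma$. We maintain an interval $[b,b+\delta]$ containing $\min_X\Phi$, together with a point of $X$ at which $\Phi\le b+\delta$. One round at $0$ provides these with $\delta=GLD\le\kappa$.

Run Algorithm 3.5 on the functions $q_j-b-\delta/3$ with $N=\lceil57(1+\ln m)\kappa/\delta\rceil$. Abort the run if the inequality $\|g\|^2\ge2\gamma q(y)$ of Lemma 2.1 fails for one of them. Otherwise, evaluate $\Phi$ at the output. If the value is at most $b+2\delta/3$, keep the lower two thirds of the interval. In all other cases, Lemma 2.1 and Theorem 3.7 show that $\min_X\Phi>b+\delta/3$, and we keep the upper two thirds.

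This reduction costs at most $59(1+\ln m)\kappa/\delta$ rounds. Repeat it while $\delta>\varepsilon$, and sum the geometric series. □

## 4. Lower Bounds

We first observe that projecting onto balls does not by itself give the rate of Theorem 3.7.

**Example 4.1.** In $\mathbb R^2$, consider (1.1) with the operator $\operatorname{diag}(1,\delta)$, where $0<\delta\le1$, and

$$c(x)=\tfrac12(\|x\|^2-1),\qquad q(y)=\|y-b\|+\tfrac12\|y-b\|^2,\qquad b=(0,\delta).$$

This problem belongs to $\mathcal P(2,1,3,1,1)$ and has the solution $(0,1)$. Let $x_0=0$ and $0<\tau_n\le\bar\tau$. Given $N\ge1/(4\bar\tau)$, take $\delta^2=1/(4N\bar\tau)$.

Each $C_n^b$ is the unit ball. If $x_n$ lies on the second axis and $\|x_n\|\le1/2$, then $Q_n^b$ is centered on that axis and contains $b$. Hence $x_{n+1}$ lies on the axis and $\|x_{n+1}\|\le\|x_n\|+2\bar\tau\delta^2$. By induction, $\|x_n\|\le1/2$ for all $n\le N$. All these iterates have violation at least $\delta/2=1/(4\sqrt{N\bar\tau})$.

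We now show that no deterministic method improves on Theorem 3.7 by more than a constant factor. The construction is an elimination tournament with about $\ln m$ stages, each lasting about $G^2/(\gamma\varepsilon)$ rounds. After each stage, half of the remaining sets are eliminated. Satisfying the eliminated sets requires new components of the solution, and the operators hide these components from the surviving sets. The adversary can therefore resist again in the next stage.

**Theorem 4.2.** *Suppose that $0<800\,\varepsilon(1+\ln m)^4\le\gamma L^2D^2$. For every deterministic method that uses at most*

$$\frac{(1+\ln m)\,G^2}{23000\,\gamma\varepsilon}$$

*rounds, there are a problem in $\mathcal P(m,\gamma,G,L,D)$ and a subgradient oracle for which its output $\hat x$ satisfies $\max_jq_j(A_j\hat x)\ge2\varepsilon$. The operators are fixed in advance.*

*Proof.* Rescaling $x$, we may assume that $L=1$. Put

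$$a=4\varepsilon,\qquad\Theta=\frac{G^2}{\gamma a},\qquad n_0=\Big\lfloor\frac\Theta{352}\Big\rfloor,\qquad\vartheta=\frac G4,\qquad K=\max\{1,\lfloor\log_{32}m\rfloor\}.$$

Then $(1+\ln m)/8\le K\le1+\ln m$ and $\Theta\ge\gamma D^2/\varepsilon\ge800K^4$. In particular,

$$n_0\ge\frac\Theta{704},\qquad400K^4+176n_0\le\Theta.\tag{4.1}$$

Since $Kn_0\ge(1+\ln m)G^2/(22528\gamma\varepsilon)$, we may assume that the method uses exactly $Kn_0$ rounds. Indices not needed below are filled by $H_j=\mathbb R$, $A_j=0$ and $q_j(y)=\gamma y^2/2$. Every other function has the form

$$q_j(y)=\max_{F\in\mathcal F_j}F(y)+\frac\gamma2\|y\|^2-\frac a2,\tag{4.2}$$

where $\mathcal F_j$ is a finite list of affine functions. The oracle returns $\nabla F+\gamma y$ for the first maximizing $F$ in the list. We build the lists during the run, and answer each query using the current list.

*Case 1. $m<32$.* This is the classical construction [15]. Take $H=H_1=\ell_2$ and $A_1=I$, and count $\hat x$ as query number $n_0+1$. At query $t$, append $a-\vartheta\langle f_t,\cdot\rangle$, where the unit vector $f_t$ is orthogonal to the first $t$ queries and to $f_1,\dots,f_{t-1}$.

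At query $t$, this function and all later ones equal $a$. So the answers are consistent, and $q_1(\hat x)\ge a/2$. The point $z=(a/\vartheta)\sum_tf_t$ satisfies

$$\|z\|^2=16(n_0+1)a^2/G^2\le a/\gamma\le D^2,$$

and hence $q_1(z)\le0$. On the ball of radius $D$, the subgradients have norm at most $\vartheta+\gamma D\le G$.

*Case 2. $m\ge32$.* Put $d=16K^2$ and $\alpha=5a\sqrt K/G$. We use the indices

$$j=(k,\sigma)\in\{1,\dots,d\}\times\{\pm1\}^K.$$

Their number is $d2^K\le32^K\le m$. Write $\sigma|i=(\sigma_1,\dots,\sigma_i)$.

*Step 1. The operators.* Take a copy $E_0$ of $\ell_2$, and a further copy $E_{k,\varrho}$ for every $k\le d$ and every sign string $\varrho$ of length between $1$ and $K$. Let $H$ be their orthogonal sum. Let $A_{k,\sigma}$ be the orthogonal projection onto

$$H_{k,\sigma}=E_0\oplus E_{k,\sigma|1}\oplus\dots\oplus E_{k,\sigma|K}.$$

*Step 2. The answers.* Divide the rounds into $K$ stages of length $n_0$. At the start of stage $i$, choose orthonormal vectors $e_{i,1},\dots,e_{i,d}\in E_0$ that are orthogonal to all earlier queries and to all earlier vectors $e_{l,k}$. For $y\in H$, write

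$$y^i=\alpha^{-1}\big(\langle y,e_{i,1}\rangle,\dots,\langle y,e_{i,d}\rangle\big)\in\mathbb R^d.$$

At the end of stage $i$, we shall choose $o_i\in\{\pm1\}^d$. Once $o_1,\dots,o_i$ are chosen, define

$$U_{k,i}(y)=1+\sum_{l=1}^i\Big(\frac{\langle o_l,y^l\rangle}d-o_{l,k}\,y^l_k\Big),\qquad U_{k,0}=1.$$

These functions satisfy

$$\frac1d\sum_{k=1}^dU_{k,i}(y)=1\qquad\text{for all }y\in H.\tag{4.3}$$

Call $(k,\sigma)$ *active* in stage $i$ if $\sigma_l=o_{l,k}$ for all $l<i$.

Consider a round $t$ of stage $i$, with queries $y_{j,t}$. For every $k$ and every $\varrho$ of length $i$, choose a unit vector $f_{t,k,\varrho}\in E_{k,\varrho}$ that is orthogonal to all queries of rounds $1,\dots,t$ and to all earlier such vectors. For each active $j=(k,\sigma)$, choose $b_{j,t}\in\{\pm1\}^d$ with

$$\langle b_{j,t},y_{j,t}^i\rangle=\|y_{j,t}^i\|_1.\tag{4.4}$$

Append to $\mathcal F_j$ the function

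$$F_{j,t}(y)=a\Big(U_{k,i-1}(y)+\frac{\langle b_{j,t},y^i\rangle}d-\sigma_iy_k^i\Big)-\vartheta\langle f_{t,k,\sigma|i},y\rangle.$$

The lists of inactive indices are left unchanged. Then answer all queries of the round.

The answers in stage $i$ do not depend on $o_i$. For a round $t$ of that stage, put

$$\rho_t=\max_{j\text{ active}}\frac{|\langle b_{j,t},o_i\rangle|}d\le1.$$

If $o_i$ were chosen uniformly at random, Lemma 2.5 would give $\mathbb E\rho_t^2\le4\ln(\sqrt2\,d2^K)/d\le1/K$. Here we used $\ln(16\sqrt2K^22^K)\le4K$. At the end of the stage, we can therefore choose $o_i$ such that

$$\sum_{t\text{ in stage }i}\rho_t^2\le\frac{n_0}K.\tag{4.5}$$

After the output $\hat x$ is announced, choose a unit vector $e_*\in E_0$ orthogonal to $\hat x$, to all queries and to all $e_{i,k}$. For each of the $d$ survivors $j_k=(k,(o_{1,k},\dots,o_{K,k}))$, append the function

$$F_{j_k,*}(y)=aU_{k,K}(y)-\vartheta\langle e_*,y\rangle.$$

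This completes the definition of the functions (4.2).

*Step 3. The answers are consistent.* Let $y=y_{j,t}$, where $j=(k,\sigma)$ and $t$ belongs to stage $i$. If $j$ is inactive, its list is already complete. If $j$ is active, it suffices to show that $F(y)\le F_{j,t}(y)$ for every $F$ appended to $\mathcal F_j$ later.

The vector $y$ is orthogonal to $e_*$ and to all vectors $f$ chosen in round $t$ or later. Also $y^l=0$ for $l>i$. Hence

$$F(y)=a\Big(U_{k,i-1}(y)+\frac{\langle b,y^i\rangle}d-\sigma_iy_k^i\Big)$$

for some $b\in\{\pm1\}^d$. Indeed, if $F$ is appended in a round $t'$ of stage $i$, then $b=b_{j,t'}$. If it is appended after stage $i$, then $\sigma_i=o_{i,k}$ and $b=o_i$. Now (4.4) gives $F(y)\le F_{j,t}(y)$.

Thus the final oracle gives exactly the answers used in Step 2. On the final problem, the method makes the same queries and returns $\hat x$.

*Step 4. The output fails.* Every $A_{j_k}$ preserves the $E_0$-component. By (4.3), some $k$ satisfies $F_{j_k,*}(A_{j_k}\hat x)\ge a$. Therefore $q_{j_k}(A_{j_k}\hat x)\ge a/2=2\varepsilon$.

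*Step 5. The problem belongs to the class.* Condition (P1) is clear. Let $F$ belong to one of the lists. For each $i$, the component of $\nabla F$ in the span of $e_{i,1},\dots,e_{i,d}$ has norm at most $(a/\alpha)(1+d^{-1/2})\le5a/(4\alpha)$. Hence

$$\|\nabla F\|\le\frac{5a\sqrt K}{4\alpha}+\vartheta=\frac G2.$$

Since $\gamma D\le G/2$, condition (P2) holds.

It remains to exhibit a solution. For $t$ in stage $i$, let $f_{t,k}^\pm$ denote $f_{t,k,\varrho}$ with $\varrho=(o_{1,k},\dots,o_{i-1,k},\pm o_{i,k})$. Define

$$z=\alpha\sum_{i,k}o_{i,k}e_{i,k}+\frac a\vartheta\Big(e_*+\sum_{t,k}\big(\rho_tf_{t,k}^++3f_{t,k}^-\big)\Big).$$

Then $z^i=o_i$ and $U_{k,i}(z)=1$ for all $i$ and $k$. In particular, $F_{j_k,*}(A_{j_k}z)=0$. Let $j=(k,\sigma)$ be active in round $t$ of stage $i$. If $\sigma_i=o_{i,k}$, then

$$F_{j,t}(A_jz)=a\frac{\langle b_{j,t},o_i\rangle}d-a\rho_t\le0.$$

If $\sigma_i=-o_{i,k}$, then

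$$F_{j,t}(A_jz)=a\Big(2+\frac{\langle b_{j,t},o_i\rangle}d\Big)-3a\le0.$$

The projection $A_{k,\sigma}$ retains the vectors $f^-_{t,k}$ of at most one stage, namely the first stage $i$ with $\sigma_i\ne o_{i,k}$. It annihilates $f^\pm_{t,k'}$ for $k'\ne k$. By (4.5) and (4.1),

$$\|A_jz\|^2\le\alpha^2dK+\frac{a^2}{\vartheta^2}(1+n_0+9n_0)\le\frac{a^2}{G^2}(400K^4+176n_0)\le\frac a\gamma.$$

Hence $q_j(A_jz)\le0$ for every $j$. Finally,

$$\|z\|^2\le\alpha^2dK+\frac{a^2}{\vartheta^2}\big(1+d(n_0+9Kn_0)\big)\le dK\,\frac a\gamma=\frac{64K^3\varepsilon}\gamma\le D^2.$$

This proves (P3). □

*Proof of Theorem 1.1.* The lower bound is Theorem 4.2. For the upper bound, apply Theorem 3.7 with $N=\lceil19(1+\ln m)G^2/(\gamma\varepsilon)\rceil$, and note that $G^2/(\gamma\varepsilon)\ge1$. □

**Remark 4.3.** The proof imposes finitely many orthogonality conditions, so each copy of $\ell_2$ can be replaced by a Euclidean space of sufficiently large dimension. Some restriction on $m$ in terms of $\varepsilon$ is necessary, because the bound $O((GLD/\varepsilon)^2)$ of the subgradient method does not depend on $m$. We do not claim that the exponent $4$ in our restriction is best possible. Theorem 4.2 concerns deterministic methods with simultaneous queries. It does not cover randomized methods, or cyclic methods whose queries depend on earlier answers in the same sweep.
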